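# A short proof of Massart's model selection theorem for bounded contrasts

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. — Nous donnons une preuve courte et autonome du théorème de sélection de modèles de Massart pour les contrastes bornés, avec des constantes explicites. L'inégalité de Talagrand y est remplacée par une inégalité de comparaison, déduite de celle de Jensen par récurrence.

ABSTRACT. — We give a short, self-contained proof of Massart's model selection theorem for bounded contrast functions. It covers data-dependent penalties and every leading constant larger than 1, and all its constants are explicit. Talagrand's inequality is replaced by a comparison inequality for maxima of sums of independent vectors, which follows from Jensen's inequality by induction. One integration over the radius then replaces the analysis of weighted empirical processes.

## 1. Introduction

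The main new result of Massart's paper [10] is its Theorem 4.2. It says that a penalty of the order of the local complexity of each model is enough to select a model almost as well as an oracle would. The proof rests on Talagrand's inequality for empirical processes, which is quoted there and carries most of the difficulty. The aim of this note is to prove the full theorem, concentration step included, from the inequalities of Jensen and Markov.

### 1.1. The model selection problem

Let $\xi_1,\dots,\xi_n$ be independent observations with law $P$ on a measurable space $\Xi$. Let $\gamma:\mathcal S\times\Xi\to\mathbb R$ be a *contrast* for the unknown parameter $s\in\mathcal S$, so that the loss

$$l(s,t)=\mathbb E[\gamma(t,\xi_1)-\gamma(s,\xi_1)] \tag{1}$$

is nonnegative on $\mathcal S$. We write

$$\gamma_n(t)=\frac1n\sum_{i=1}^n\gamma(t,\xi_i),\qquad \overline\gamma_n(t)=\gamma_n(t)-\mathbb E[\gamma_n(t)],\qquad \Delta(t)=\overline\gamma_n(s)-\overline\gamma_n(t).$$

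We are given nonempty *models* $S_m\subset\mathcal S$, $m\in\mathcal M_n$, nonnegative and possibly random *penalties* $\mathrm{pen}_n(m)$, and a tolerance $\rho_n\ge0$. An estimator $\widetilde s\in S_{\widehat m}$ is a *$\rho_n$-minimum penalized contrast estimator* when

$$\gamma_n(\widetilde s)+\mathrm{pen}_n(\widehat m)\le\gamma_n(t)+\mathrm{pen}_n(m)+\rho_n\qquad\text{for all } m\in\mathcal M_n,\ t\in S_m .$$

As $\gamma_n(t)-\gamma_n(s)=l(s,t)-\Delta(t)$, this is the same as

$$l(s,\widetilde s)\le l(s,t)-\Delta(t)+\mathrm{pen}_n(m)+\rho_n+\big[\Delta(\widetilde s)-\mathrm{pen}_n(\widehat m)\big]. \tag{2}$$

For fixed $t$ the variable $\Delta(t)$ is centered. The whole problem is to bound the bracket by a fraction of $l(s,\widetilde s)$ plus a term of order $1/n$.

### 1.2. The role of concentration in earlier proofs

The argument of [10] has two layers.

- **Concentration.** Talagrand's inequality [15] is used in the form obtained in [9] by Ledoux's entropy method [6]. That route goes through tensorization of entropy, differential inequalities, symmetrization and contraction. The sharper versions of Rio [13], Bousquet [3] and Klein and Rio [5] also use the entropy method. Samson [14] works with infimum convolutions. Panchenko's short derivation [12] invokes the convex distance inequality and the concentration of self-bounding functions.

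- **Localization.** The increments of $\overline\gamma_n$ are divided by a weight, which is tuned to the model and to the confidence level. The expected supremum of the weighted process is bounded by means of an approximate projection of $s$ on each model and a peeling lemma.

Later accounts of localized risk bounds, such as [1], [11] and the recent guide [16], still take Talagrand's inequality as an input. A different approach subtracts a quadratic term from the process instead of dividing by it (Liang, Rakhlin and Sridharan [8]). Its exponential bounds, due to Kanade, Rebeschini and Vaškevičius [4], use an exponential Efron–Stein inequality.

Here the first layer is replaced by Theorem 2.1, whose proof takes two short paragraphs. The second is replaced by the integral (11). The proof of the selection theorem consists of Section 2.1, Section 3 and the scalar bound in the Appendix. None of the works cited is needed to check it.

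## 2. A comparison inequality and a direct application

A centered Gaussian vector $(X(t))_{t\in T}$ satisfies

$$\log\mathbb E\Big[\exp\max_t\big(X(t)-\tfrac12\mathrm{Var}\,X(t)\big)\Big]\le\mathbb E\big[\max_t X(t)\big].$$

This bound on the Wills functional goes back to Tsirelson and McMullen, and Vitale [18] derived Gaussian concentration from it. We prove an analogue for sums of independent vectors that are bounded from above.

We have not seen this analogue in the literature, but its ingredients have precedents. Klein and Rio use the bound on the tilted density that opens our proof ([5], Lemma 3.1). They also compensate a process by its log-Laplace transform, in order to study the left tail ([5], Section 4). Induction on the number of coordinates is Talagrand's method. Carrying an arbitrary shift through such an induction is familiar from comparison theorems for Rademacher processes (see [7] and [2]).

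### 2.1. The comparison inequality

THEOREM 2.1. — *Let $T$ be a nonempty finite set and $\theta\ge1$. Let $X_1,\dots,X_n$ be independent, integrable random vectors in $\mathbb R^T$ with*

$$\mathbb E[X_i(t)]=0\quad\text{and}\quad X_i(t)\le\log\theta\qquad\text{for all } i \text{ and } t.$$

*Put $X=X_1+\dots+X_n$ and $\Lambda(t)=\log\mathbb E[e^{X(t)}]$. Then, for every $g\in\mathbb R^T$,*

$$\log\mathbb E\big[e^{\max(g+X)}\big]\le\mathbb E\big[\max(g+\Lambda+\theta X)\big], \tag{3}$$

*where $\max$ denotes the largest coordinate of a vector.*

*Proof.* — Suppose first that $n=1$. Put $V=\max(g+X)$ and $L=\log\mathbb E[e^V]$. We have $L\ge\mathbb E[V]\ge\max g$ and $V\le\max g+\log\theta$. So $e^{V-L}$ is a probability density bounded by $\theta$. Fix $t$ and let $D=V-g(t)-X(t)$, which is nonnegative. Jensen's inequality under this density gives

$$L-g(t)-\Lambda(t)=-\log\mathbb E\big[e^{V-L}e^{-D}\big]\le\mathbb E\big[e^{V-L}D\big]\le\theta\,\mathbb E[D]=\theta\big(\mathbb E[V]-g(t)\big).$$

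Rearranging and adding $\theta X(t)$ to both sides, we get

$$L+\theta\big(g(t)+X(t)-\mathbb E[V]\big)\le g(t)+\Lambda(t)+\theta X(t).$$

The maximum over $t$ of the left side is $L+\theta(V-\mathbb E[V])$, which has expectation $L$. This proves (3) for $n=1$.

For $n\ge2$ we argue by induction. Write $X=X'+X_n$ and, by independence, split $\Lambda=\Lambda'+\Lambda_n$ accordingly. Let $\mathbb E'$ and $\mathbb E_n$ denote integration with respect to $(X_1,\dots,X_{n-1})$ and to $X_n$. Put

$$U=\max(g+X'+\Lambda_n+\theta X_n),\qquad W=\mathbb E'\big[\max(g+\Lambda+\theta X)\big].$$

The case $n=1$, with shift $g+X'$, gives $\mathbb E_n[e^{\max(g+X)}]\le e^{\mathbb E_n[U]}$. The induction hypothesis, with shift $g+\Lambda_n+\theta X_n$, gives $\mathbb E'[e^U]\le e^W$. Since $W$ depends on $X_n$ only, Jensen's inequality yields

$$e^{-\mathbb E[W]}\,\mathbb E\big[e^{\max(g+X)}\big]\le\mathbb E'\big[e^{\mathbb E_n[U-W]}\big]\le\mathbb E_n\mathbb E'\big[e^{U-W}\big]\le1,$$

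which is (3). □

COROLLARY 2.2. — *Under the same assumptions, but with $T$ at most countable, $Z=\sup_{t\in T}X(t)$ satisfies*

$$\log\mathbb E[e^Z]\le\theta\,\mathbb E[Z]+\sup_{t\in T}\Lambda(t). \tag{4}$$

*Proof.* — Apply (3) with $g=0$ to finite sets increasing to $T$, and use monotone convergence. □

### 2.2. Application to Talagrand's inequality

This subsection is not used later. It shows that (4) already contains the right tail of Talagrand's inequality.

COROLLARY 2.3. — *Let $X_1,\dots,X_n$ be independent centered processes on a countable set $T$, with $X_i(t)\le1$. Let $Z=\sup_t\sum_iX_i(t)$ and $\sigma^2=\sup_t\sum_i\mathrm{Var}\,X_i(t)$. If $v=\sigma^2+2\mathbb E[Z]$ is positive and finite, then for all $x>0$*

$$\mathbb P\big[Z\ge\mathbb E[Z]+x\big]\le\exp\Big(-\frac{x^2}{2v+x}\Big).$$

*Proof.* — Let $0<\lambda<2$. Apply (4) to the processes $\lambda X_i$ with $\theta=e^\lambda$, and bound $\Lambda$ by Lemma 4.1. This gives

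$$\log\mathbb E\big[e^{\lambda(Z-\mathbb E[Z])}\big]\le\lambda(e^\lambda-1)\mathbb E[Z]+(e^\lambda-1-\lambda)\sigma^2\le\frac v2\lambda(e^\lambda-1)\le\frac{v\lambda^2}{2-\lambda},$$

where the last two steps compare power series term by term. Conclude by Markov's inequality with $\lambda=2x/(2v+x)$. □

For comparison, Theorem 1.1 of [5] gives the denominator $2v+3x$, assuming $|X_i(t)|\le1$. For identically distributed summands, Bousquet's denominator $2v+2x/3$ [3] is better than ours.

## 3. Model selection for bounded contrast functions

The assumptions on the contrast are those of [10].

**A1** There is $b>0$ such that each function $\gamma(t,\cdot)$, $t\in\mathcal S$, takes its values in an interval of length $b$, which may depend on $t$.

**A2** There are a pseudo-distance $d$ on $\mathcal S$ and a constant $c>0$ such that, for all $t,u\in\mathcal S$,

$$\mathrm{Var}[\gamma(t,\xi_1)-\gamma(u,\xi_1)]\le d^2(t,u)\qquad\text{and}\qquad d^2(s,t)\le c\,l(s,t).$$

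THEOREM 3.1. — *Assume **A1** and **A2**, and let $\mathcal M_n$ and every $S_m$ be at most countable. For each $m$, let $\phi_m:\mathbb R_+\to\mathbb R_+$ be such that $\phi_m(x)/x$ is nonincreasing, and let $\sigma_m>0$ satisfy $\phi_m(\sigma_m)=\sigma_m^2$. Suppose that*

$$\mathbb E\Big[\sup_{t\in S_m,\ d(t,u)\le\sigma}|\overline\gamma_n(t)-\overline\gamma_n(u)|\Big]\le\phi_m(\sigma)\qquad\text{for all } u\in S_m,\ \sigma\ge\sigma_m. \tag{5}$$

*Let $x_m\ge0$ be weights with $\sum_m e^{-x_m}\le\Sigma$. Given $C>1$, put*

$$K_1=2+\frac{12\,cC}{C-1},\qquad K_2=3\max\Big(b,\ \frac{cC}{C-1}\Big).$$

*Suppose that there is $K_3\ge0$ such that, for every $m\in\mathcal M_n$ and $z>0$,*

$$\mathbb P\Big[\mathrm{pen}_n(m)<K_1\sigma_m^2+K_2\frac{x_m}n-K_3\frac zn\Big]\le e^{-x_m-z}. \tag{6}$$

*Then every $\rho_n$-minimum penalized contrast estimator $\widetilde s$ satisfies*

$$\mathbb E[l(s,\widetilde s)]\le C\Big[\inf_{m\in\mathcal M_n}\Big(\inf_{t\in S_m}l(s,t)+\mathbb E[\mathrm{pen}_n(m)]\Big)+4(K_2+K_3)\frac\Sigma n+\rho_n\Big]. \tag{7}$$

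This is Theorem 4.2 of [10], whose remainder $C'(1+\Sigma)/n$ is here replaced by $C'\Sigma/n$ with $C'=4(K_2+K_3)$.

*Proof.* — Put $\delta=(C-1)/(cC)$, $\lambda=1/K_2$ and $\alpha=\lambda n\delta$. Then

$$K_1=2+12/\delta,\qquad \lambda\le\delta/3,\qquad 2b\lambda\le2/3<\log2 .$$

*One ball.* Fix $m$. For $r\ge0$ let

$$T_r=\{t\in S_m:\ d^2(s,t)\le r\},\qquad Z(r)=\sup_{t\in T_r}\Delta(t),$$

with $\sup\emptyset=-\infty$. Suppose that $T_r$ is nonempty and pick any $u\in T_r$. Every point of $T_r$ is within distance $\sigma=\sigma_m+2\sqrt r$ of $u$. Also $\phi_m(\sigma)\le\sigma\phi_m(\sigma_m)/\sigma_m=\sigma\sigma_m$. As $\Delta(u)$ is centered, (5) gives

$$2\,\mathbb E[Z(r)]=2\,\mathbb E\Big[\sup_{t\in T_r}\big(\Delta(t)-\Delta(u)\big)\Big]\le2\sigma_m^2+4\sigma_m\sqrt r\le K_1\sigma_m^2+\frac{\delta r}3. \tag{8}$$

Now $\lambda n\Delta(t)$ is the sum of the independent centered variables

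$$X_i(t)=\lambda\big[\gamma(s,\xi_i)-\gamma(t,\xi_i)+l(s,t)\big].$$

By **A1**, $|X_i(t)|\le2b\lambda<\log2$. By Lemma 4.1 and **A2**, for $t\in T_r$,

$$\log\mathbb E\big[e^{\lambda n\Delta(t)}\big]\le\sum_{i=1}^n\mathrm{Var}\,X_i(t)\le n\lambda^2r\le\frac{\alpha r}3. \tag{9}$$

Inserting (8) and (9) in (4), with $\theta=2$, we obtain

$$\mathbb E\big[e^{\lambda nZ(r)}\big]\le\exp\Big(\lambda nK_1\sigma_m^2+\frac{2\alpha r}3\Big). \tag{10}$$

This also holds when $T_r$ is empty, since the left side is then zero.

*One model.* Let $G_m=\sup_{t\in S_m}\big[\Delta(t)-\delta d^2(s,t)\big]$. For each $t\in S_m$,

$$e^{\lambda n[\Delta(t)-\delta d^2(s,t)]}=\int_{d^2(s,t)}^\infty\alpha e^{-\alpha r}e^{\lambda n\Delta(t)}\,dr\le\int_0^\infty\alpha e^{-\alpha r}e^{\lambda nZ(r)}\,dr. \tag{11}$$

Take the supremum over $t$ and then the expectation. By Tonelli's theorem and (10),

$$\mathbb E\big[e^{\lambda n(G_m-K_1\sigma_m^2)}\big]\le\int_0^\infty\alpha e^{-\alpha r/3}\,dr=3 .$$

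Markov's inequality now gives, for $z>0$,

$$\mathbb P\Big[G_m>K_1\sigma_m^2+K_2\frac{x_m+z}n\Big]\le3e^{-x_m-z}. \tag{12}$$

*All models.* Let $R=\sup_m\big(G_m-\mathrm{pen}_n(m)\big)^+$. Summing (6) and (12) over $m$ shows that $\mathbb P[R>(K_2+K_3)z/n]\le4\Sigma e^{-z}$. Integrating in $z$, we get

$$\mathbb E[R]\le4(K_2+K_3)\Sigma/n .$$

By the definition of $R$ and by **A2**,

$$\Delta(\widetilde s)-\mathrm{pen}_n(\widehat m)\le\delta d^2(s,\widetilde s)+R\le(1-C^{-1})\,l(s,\widetilde s)+R .$$

So (2) implies, for every $m$ and every $t\in S_m$,

$$C^{-1}l(s,\widetilde s)\le l(s,t)-\Delta(t)+\mathrm{pen}_n(m)+\rho_n+R .$$

Taking expectations and then the infimum over $t$ and $m$ proves (7). □

*Remarks.* — The proof also covers the two extensions mentioned in [10].

- **Observations with different laws.** Let the $\xi_i$ be merely independent, and let $P$ be the average of their laws. Read (1) and **A2** under $P$, and center each $X_i(t)$ at its own mean. Theorem 2.1 does not require a common law, and $\sum_i\mathrm{Var}\,f(\xi_i)\le n\mathrm{Var}_P f$ for every bounded $f$. So (9) and the rest of the proof are unchanged.

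- **Uncountable models.** Assumption **A3** of [10] provides countable sets $S_m'\subset S_m$ such that, for each $\eta>0$, the ratio $|\Delta(t)|/(d^2(s,t)+\eta)$ has almost surely the same supremum on $S_m'$ as on $S_m$. This ratio is at most $\delta$ exactly when $|\Delta(t)|-\delta d^2(s,t)\le\delta\eta$. Letting $\eta$ run over the positive rationals, we see that $\sup_t\big(|\Delta(t)|-\delta d^2(s,t)\big)^+$ is almost surely the same on both sets. Use this variable as $G_m$, and apply the first two steps on $S_m'$ to both $\Delta$ and $-\Delta$. Then (12) holds with 6 in place of 3, and (7) holds with 7 in place of 4.

## 4. Appendix

We include the classical scalar estimate behind Bennett's inequality.

LEMMA 4.1. — *If $Y\le1$ is centered and square integrable, then for $\lambda>0$*

$$\log\mathbb E[e^{\lambda Y}]\le(e^\lambda-1-\lambda)\,\mathbb E[Y^2].$$

*In particular, $\log\mathbb E[e^Y]\le\mathbb E[Y^2]$.*

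*Proof.* — The function $(e^y-1-y)/y^2=\int_0^1(1-w)e^{wy}\,dw$ is increasing in $y$. Hence $e^{\lambda Y}\le1+\lambda Y+(e^\lambda-1-\lambda)Y^2$. Take expectations and use $\log(1+x)\le x$. The last assertion follows from $e-2<1$. □

## Bibliography

[1] BARTLETT (P.L.), BOUSQUET (O.) and MENDELSON (S.). — Local Rademacher complexities. *Ann. Statist.* **33**, 1497-1537 (2005).

[2] BEDNORZ (W.) and MARTYNEK (R.). — A Lévy-Ottaviani type inequality for the Bernoulli process on an interval. arXiv:1812.05985 (2018).

[3] BOUSQUET (O.). — A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495-500 (2002).

[4] KANADE (V.), REBESCHINI (P.) and VAŠKEVIČIUS (T.). — Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461 (2022).

[5] KLEIN (T.) and RIO (E.). — Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33**, 1060-1077 (2005).

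[6] LEDOUX (M.). — On Talagrand's deviation inequalities for product measures. *ESAIM Probab. Statist.* **1**, 63-87 (1996).

[7] LEDOUX (M.) and TALAGRAND (M.). — *Probability in Banach Spaces.* Springer, Berlin (1991).

[8] LIANG (T.), RAKHLIN (A.) and SRIDHARAN (K.). — Learning with square loss: localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory* (2015).

[9] MASSART (P.). — About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28**, 863-884 (2000).

[10] MASSART (P.). — Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse Math.* (6) **9**, 245-303 (2000).

[11] MASSART (P.) and NÉDÉLEC (É.). — Risk bounds for statistical learning. *Ann. Statist.* **34**, 2326-2366 (2006).

[12] PANCHENKO (D.). — Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.* **31**, 2068-2081 (2003).

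[13] RIO (E.). — Une inégalité de Bennett pour les maxima de processus empiriques. *Ann. Inst. H. Poincaré Probab. Statist.* **38**, 1053-1057 (2002).

[14] SAMSON (P.-M.). — Infimum-convolution description of concentration properties of product probability measures, with applications. *Ann. Inst. H. Poincaré Probab. Statist.* **43**, 321-338 (2007).

[15] TALAGRAND (M.). — New concentration inequalities in product spaces. *Invent. Math.* **126**, 505-563 (1996).

[16] VAN DER LAAN (L.). — A researcher's guide to empirical risk minimization. arXiv:2602.21501 (2026).

[17] KOLTCHINSKII (V.). — Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* **34**, 2593-2656 (2006).

[18] VITALE (R.A.). — The Wills functional and Gaussian processes. *Ann. Probab.* **24**, 2172-2178 (1996).

*Note on sources.* — The integral (11) is a continuous form of the classical slicing device, in which concentration is applied on each level set and the bounds are summed (see for instance [17]). Inequality (2) and the weighted union bound over the models are taken from [10].
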